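# Limits of low-discrepancy sequences for weak covering and quantization of high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhigljavsky and Noonan observed numerically that Sobol' points are poor centres for covering most of a $d$-dimensional cube by $n$ equal balls, and poor quantizers. We ask how much a better choice of parameters can repair. Let $n\to\infty$ with $\log n\le d^{1/3}/\log^2d$. We prove that the first $n$ points of every Sobol', binary Niederreiter or Halton sequence, with any direction numbers and any digit scrambling, are outperformed in both problems by a design of only $(\log n)^{1+o(1)}$ points. The exponent $1$ is attained by digitally shifted generalized Sobol' sequences built from Carlitz polynomials. For these sequences the restriction on $n$ cannot be relaxed to $\log n\le d^{1/2+\eta}$ with $\eta>0$. Small discrepancy by itself costs much less: if $\log n=o(d)$ and $20\sqrt{d/n}\le\varepsilon\le1$, the best $n$-point design with star discrepancy at most $\varepsilon$ performs like the best unrestricted design of $(\varepsilon n)^{1+o(1)}$ points.

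**Keywords:** covering · quantization · Sobol' sequence · discrepancy · larger sieve · high dimension

## 1 Introduction

In this paper we bound the covering and quantization efficiency of the classical low-discrepancy sequences in high dimension, uniformly over their free parameters, and construct sequences attaining the bound. We first fix the notation and formulate the problem. We then describe the class of sequences and list the results.

### 1.1 Main notation

- $\mathcal C_d=[-1,1]^d$; $X$: a uniform random vector in $\mathcal C_d$;
- $\|\cdot\|$: the Euclidean norm; $\log$: the natural logarithm;
- $\mathbb Z_n$: a design, that is, a collection of $n$ points of $\mathcal C_d$;
- $\varrho(X)=\min_{Z\in\mathbb Z_n}\|X-Z\|$;
- $\theta(\mathbb Z_n)=\mathbb E\varrho^2(X)$: the mean squared quantization error;
- $r_\gamma(\mathbb Z_n)=\min\{r:\mathbb P\{\varrho(X)\le r\}\ge1-\gamma\}$: the $(1-\gamma)$-covering radius, with $\gamma\in(0,1)$ fixed throughout;
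- $\mathcal P_e$: the space of polynomials in $\mathbb F_2[x]$ of degree less than $e$, with $\mathcal P_0=\{0\}$.

### 1.2 Main problem of interest

We measure a design by its improvement over the single point at the centre. Its *gains* for quantization and for covering are
$$
G_Q(\mathbb Z_n)=\theta(\{0\})-\theta(\mathbb Z_n),\qquad G_C(\mathbb Z_n)=r_\gamma^2(\{0\})-r_\gamma^2(\mathbb Z_n).
$$
An upper bound on the gain is a lower bound on the error or the radius. We write $G$ for either gain. Every bound below holds for both, and every construction works for both at once.

If $n\to\infty$ and $\log n=o(d)$, then
$$
\max_{\mathbb Z_n}G(\mathbb Z_n)=\left(\tfrac23+o(1)\right)\log n. \tag{1}
$$
This is the low-rate behaviour familiar from rate–distortion theory, and we derive it in Section 2.3 for completeness. Thus a design with gain $\frac23\log N$ does the work of $N^{1+o(1)}$ well-placed points.

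Zhigljavsky and Noonan [16] found numerically that Sobol' sequences are very inefficient unless they are shrunk by a factor $\delta<1$. They called this the $\delta$-effect. For $d=50$ and $\gamma=0.1$, their Table 3 gives the radii $4.395$, $4.379$ and $4.366$ for $128$, $512$ and $1024$ Sobol' points. Their best scheme reaches $3.950$, while the normal approximation gives about $4.40$ for one central ball.

Further numerical comparisons appear in [11, 12]. Rigorous results on the geometry of classical sequences, such as the failure of quasi-uniformity in [9], concern fixed $d$ and $n\to\infty$. We know of no earlier proof of the inefficiency reported in [16].

A Sobol' sequence has many free parameters, so the observed behaviour could be due to a poor choice of them. Our problem is to find the largest gain over all choices.

### 1.3 The sequences considered

Let $Z_0,Z_1,\ldots$ be a sequence in $\mathcal C_d$. Divide the $j$th copy of $[-1,1]$ into $q_j\ge2$ equal closed intervals, called cells, and assign the $j$th coordinate of each point to a cell containing it. Fix a constant $K\ge1$. We call the sequence *standard* if this can be done so that:

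- **(E)** for every $J\subset\{1,\ldots,d\}$ and every integer $l\ge0$, with $Q_J=\prod_{j\in J}q_j$, the points $Z_i$ with $lQ_J\le i<(l+1)Q_J$ take each combination of cells in the coordinates $J$ exactly once;
- **(G)** $j\le q_j\le Kj\log^2(2j)$ for $j=1,\ldots,d$.

Condition (E) is modelled on the first level of Tezuka's $(0,\mathbf e,s)$-property [14]. With an absolute constant $K$, the Sobol', binary Niederreiter, generalized Sobol' and Halton sequences are standard, and they remain so after digit scrambling. Appendix A recalls the definitions and verifies this. Faure sequences and lattice rules are not covered.

### 1.4 Structure of the paper and main results

Section 2 relates the gain of a design to its points near the centre. Section 3 contains the main bound and Section 4 the constructions. Section 5 treats the $\delta$-effect and general designs of small discrepancy. The auxiliary lemmas are proved in Appendix B.

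All results assume $n\to\infty$ and $\log n=o(d)$. They are as follows.

- If $\log n\le d^{1/3}/\log^2d$, every standard sequence has $G\le(\frac23+o(1))\log\log n$ (Theorem 1).
- Some digitally shifted generalized Sobol' sequence has $G\ge(\frac23-o(1))\log\log n$. Much larger gains occur once $\log n\ge d^{1/2+\eta}$ (Theorem 2).
- If $\log\log n/\log\log d\to\infty$, some classical unscrambled Sobol' sequence has $G\ge(\frac13-o(1))\log\log n$ (Theorem 3).
- In the range of Theorem 1, if also $\log n/\log d\to\infty$, shrinking any Sobol' sequence raises its gain to at least $(\frac29-o(1))\log n$ (Proposition 2).
- For $20\sqrt{d/n}\le\varepsilon\le1$, the largest gain compatible with star discrepancy $\varepsilon$ is $(\frac23+o(1))\log(\varepsilon n)$ (Theorem 4).

These statements are asymptotic. The constants in the proofs are too large to give numerical bounds at $d=50$.

## 2 Gain of a design and its points near the centre

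### 2.1 The main quantity of interest

For $\tau\ge0$ put
$$
\Theta(\tau)=\sum_{Z\in\mathbb Z_n}e^{-\tau\|Z\|^2}.
$$
This counts the design points, discounting those far from the centre.

**Lemma 1.** *There is a constant $C_\gamma$ such that, for all $d$, all designs and all $\tau\in[0,3/8]$,*
$$
G(\mathbb Z_n)\le\left(\tfrac23+2\tau\right)\log\max\{1,\Theta(\tau)\}+C_\gamma .
$$

### 2.2 Nearly orthogonal points

Conversely, $N$ nearly orthogonal points of the right norm give the gain $\frac23\log N$.

**Lemma 2.** *Let $N\to\infty$, $L=\log N=o(d)$, and let $\nu\in(0,1]$ be fixed. Suppose that $Y_1,\ldots,Y_N\in\mathcal C_d$ satisfy, uniformly in $i\ne l$,*
$$
\|Y_i\|^2=(\nu+o(1))d,\qquad \langle Y_i,Y_l\rangle\le o(d).
$$
*Put $\delta=\sqrt{2L/(3\nu d)}$. If a design contains points $Z_i$ with $\max_i\|Z_i-\delta Y_i\|^2=o(L)$, then its gain is at least $(\frac23-o(1))L$.*

The next lemma supplies such vectors.

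**Lemma 3.** *Let $V$ be an $\mathbb F_2$-space of dimension $h\ge1$. Let $\pi_j:V\to V_j$, $j=1,\ldots,d$, be linear maps such that each nonzero $A\in V$ is in the kernel of at most $m$ of them. Then there are linear functionals $\sigma_j$ on $V_j$ for which the vectors $Y_A=((-1)^{\sigma_j(\pi_jA)})_{j\le d}$ satisfy*
$$
\langle Y_A,Y_B\rangle\le m+\sqrt{2dh}\qquad(A\ne B).
$$

### 2.3 Unrestricted designs

Lemma 1 with $\tau=0$ gives the upper bound in (1). For the lower bound, apply Lemma 3 with $h=\lfloor\log_2n\rfloor$ and all $\pi_j$ equal to the identity. Then apply Lemma 2 with $\nu=1$ to the two-level design $\{\delta Y_A\}$.

## 3 Covering and quantization by standard sequences

In this section $\mathbb Z_n$ consists of the first $n$ points of a standard sequence, $k=\log n$, and
$$
n\to\infty,\qquad k\le d^{1/3}/\log^2d. \tag{2}
$$
Constants may depend on $K$ and $\gamma$, but not otherwise on the sequence.

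### 3.1 Counting the points near the centre

Let $N(v)$ be the number of points of $\mathbb Z_n$ with $\|Z\|^2\le v$.

**Proposition 1.** *Under (2), for all large $n$,*
$$
N(v)\le Ckv\log^4k\qquad(1\le v\le k\log k).
$$

The proof uses the pair-counting argument of Gallagher's larger sieve [8], known in coding theory as the Johnson bound. We apply it only to an initial block of coordinates, where the cells are widest. This makes the bound independent of $d$.

**Proof.** Let $S$ be the set of points in question and $N=|S|>0$. Put
$$
D=\left\lceil(600K)^2k^2v\log^4k\right\rceil,\qquad q=\max_{j\le D}q_j,\qquad \ell=4\left(q\sqrt{2v/D}+1\right).
$$
For large $n$, condition (2) gives $D\le d$, and $\log(2D)\le4\log k$. By (G),
$$
\ell\le100K\sqrt{vD}\,\log^2k,\qquad\text{and hence}\qquad D\ge4\ell\log_2n. \tag{3}
$$
We count the triples $(Z,Z',j)\in S\times S\times\{1,\ldots,D\}$ for which $Z$ and $Z'$ have the same cell in coordinate $j$.

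Let $v_j$ be the mean square of the $j$th coordinate over $S$. Since $\sum_jv_j\le v$, at least $D/2$ indices $j\le D$ have $v_j\le2v/D$. For each of them, at least $3N/4$ points of $S$ have $j$th coordinate of absolute value at most $2\sqrt{2v/D}$. These points occupy at most $\ell/2$ cells. By the Cauchy–Schwarz inequality, coordinate $j$ contributes at least $(3N/4)^2/(\ell/2)\ge N^2/\ell$ triples.

Now suppose that two points with different indices have the same cells in the coordinates $J$. Then $Q_J<n$, since otherwise both would belong to the first block in (E). Hence $|J|<\log_2n$. Comparing the two counts,
$$
\frac{DN^2}{2\ell}\le DN+N^2\log_2n .
$$
By (3), $N\le4\ell\le Ckv\log^4k$. $\square$

### 3.2 The main bound

**Theorem 1.** *Under (2), the first $n$ points of every standard sequence satisfy*
$$
G(\mathbb Z_n)\le\tfrac23\log\log n+O(\log\log\log n).
$$

**Proof.** Take $\tau=1/\log k$. We use Proposition 1 for $v\le k\log k$, with $N(v)\le N(1)$ when $v<1$, and the trivial bound $N(v)\le n$ for larger $v$. This gives
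$$
\Theta(\tau)=\int_0^\infty\tau e^{-\tau v}N(v)\,dv\le Ck(1+1/\tau)\log^4k+ne^{-k}=O(k\log^5k). \tag{4}
$$
By Lemma 1,
$$
G\le\left(\frac23+\frac2{\log k}\right)\bigl(\log k+5\log\log k+O(1)\bigr)+C_\gamma,
$$
which is the claimed bound. $\square$

### 3.3 Consequences

Under (2), the following hold for large $n$.

- For every fixed $\eta>0$, some two-level design with at most $(\log n)^{1+\eta}$ points has smaller $\theta$ and smaller $r_\gamma$ than the first $n$ points of every standard sequence. This follows from Theorem 1 and Section 2.3.
- Suppose $0\in\mathbb Z_n$, as for unscrambled Sobol' sequences. Then the Voronoi cells of $O(\log n\,(\log\log n)^5)$ of the points fill all but a fraction $1/\log n$ of the cube.

For the second statement, (8) in Appendix B with $\lambda=3/4$ gives $\mathbb P\{\|X-Z\|\le\|X\|\}\le e^{-3\|Z\|^2/8}$. By (4), the sum of these probabilities over the points with $\|Z\|^2>8\log k$ is at most $e^8k^{-3}\Theta(1/\log k)\le1/k$. Proposition 1 counts the remaining points.

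## 4 Sequences with large gain

In this section $p_1,\ldots,p_d$ are the Sobol' polynomials, $e_j=\deg p_j$, $q_j=2^{e_j}$ and $m=\lfloor\log_2n\rfloor$. An index $i<2^m$ is identified with the polynomial $A\in\mathcal P_m$ whose coefficients are its binary digits.

On the scale $[0,1]$, the first $e_j$ binary digits of the $j$th coordinate of $Z_A$ are
$$
\psi_{j,1}(A\bmod p_j),\ \ldots,\ \psi_{j,e_j}(A\bmod p_j),
$$
where the $\psi_{j,l}$ form a basis of the linear functionals on $\mathbb F_2[x]/(p_j)$. A generalized Sobol' sequence allows any basis, and a classical one requires a triangular basis; see Appendix A. Our choices will depend on $n$ and $d$.

Both constructions place $2^h$ points close to vertices of $[-\delta,\delta]^d$, where $\delta=\sqrt{2h\log2/(3d)}$. Let $\beta_1,\beta_2,\ldots$ be the binary digits of $(1+\delta)/2$. The complementary digits represent $(1-\delta)/2$, which gives the following observation.

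**(D)** Let $\sigma\in\mathbb F_2$. If the first $c$ digits of a coordinate are $\beta_1+\sigma,\ldots,\beta_c+\sigma$, then on the scale $[-1,1]$ this coordinate is within $2^{1-c}$ of $(-1)^\sigma\delta$.

### 4.1 The main scheme

We need many indices that occupy few residue classes modulo every $p_j$ simultaneously. They are provided by the Carlitz polynomial [4]
$$
\Phi_b(g)=\prod_{f\in\mathcal P_b}(g+f),\qquad g\in\mathbb F_2[x].
$$
Related algebraic constructions give large lists for Reed–Solomon codes in [3, 10].

The map $\Phi_b$ is $\mathbb F_2$-linear. This follows by induction from $\Phi_0(g)=g$ and
$$
\Phi_{b+1}(g)=\Phi_b(g)\Phi_b(g+x^b)=\Phi_b(g)^2+\Phi_b(x^b)\Phi_b(g).
$$
Its kernel is $\mathcal P_b$.

Choose integers $b,h\ge1$ with $2^b(b+h)\le m$, and put $V=\Phi_b(\mathcal P_{b+h})$. Then $V\subset\mathcal P_m$ and $\dim V=h$. Let $V_j$ be the image of $V$ in $\mathbb F_2[x]/(p_j)$, and let $c_j$ be its codimension. Modulo $p_j$, the map $\Phi_b$ is a linear endomorphism that vanishes on the image of $\mathcal P_b$, a subspace of dimension $\min\{b,e_j\}$. Therefore
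$$
c_j\ge\min\{b,e_j\},\qquad c_j\ge e_j-h. \tag{5}
$$

A nonzero element of $V$ is divisible by fewer than $m$ of the $p_j$. Lemma 3, with $\pi_j$ the reduction modulo $p_j$, thus provides functionals $\sigma_j$ on $V_j$ and vectors $Y_A$.

**Scheme A.** *Extend $\sigma_j$ to a functional $\tilde\sigma_j$ on $\mathbb F_2[x]/(p_j)$, taking $\tilde\sigma_j=0$ if $\sigma_j=0$. Let $\lambda_{j,1},\ldots,\lambda_{j,c_j}$ be a basis of the functionals vanishing on $V_j$. Set $\psi_{j,l}=\tilde\sigma_j+\lambda_{j,l}$ for $l\le c_j$ and complete these to a basis. Apply the digital shift $(\beta_1,\beta_2,\ldots)$ in every coordinate.*

The prescribed functionals are independent, because $\tilde\sigma_j$ is either zero or outside the span of the $\lambda_{j,l}$. So Scheme A defines a digitally shifted generalized Sobol' sequence.

### 4.2 Theoretical investigation of Scheme A

**Theorem 2.** *Let $n\to\infty$ and $\log n=o(d)$.*

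*(a) For suitable $b,h$, the first $n$ points of Scheme A satisfy $G\ge(\frac23-o(1))\log\log n$.*

*(b) If also $\log n\ge\sqrt d\log d$, then for suitable $b,h$ and large $n$ they satisfy $G\ge(\log n)^2/(d\log d)$.*

**Proof.** For $A\in V$, the first $c_j$ digits of the $j$th coordinate of $Z_A$ are $\beta_l+\sigma_j(A\bmod p_j)$. By (D),
$$
\|Z_A-\delta Y_A\|^2\le4\sum_{j=1}^d4^{-c_j}.
$$
Since $h\le m=o(d)$, the $Y_A$ satisfy the hypotheses of Lemma 2 with $\nu=1$. Hence $G\ge(\frac23-o(1))h\log2$ whenever $h\to\infty$ and $\sum_j4^{-c_j}=o(h)$.

At most $2^e$ of the $p_j$ have degree $e$. By (5),
$$
\sum_j4^{-c_j}\le\sum_{1\le e\le b}2^{-e}+\sum_{b<e\le b+h}2^e4^{-b}+\sum_{e>b+h}2^e4^{h-e}\le1+3\cdot2^{h-b}. \tag{6}
$$
Using only the first inequality in (5), we also have
$$
\sum_j4^{-c_j}\le1+d\,4^{-b}. \tag{7}
$$

For (a), let $b=h$ be the largest integer with $b\,2^{b+1}\le m$. The sum in (6) is at most $4$, and $h\log2=(1+o(1))\log\log n$.

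For (b), take $b=\lceil\log_2(d\sqrt{\log d}/m)\rceil$ and $h=\lfloor m/2^{b+1}\rfloor$. For large $n$ we have $m\ge\log n$ and
$$
h\ge\frac{m^2}{5d\sqrt{\log d}}\ge b,
$$
so $2^b(b+h)\le m$. The sum in (7) is at most $1+m^2/(d\log d)=o(h)$. The resulting gain exceeds $(\log n)^2/(d\log d)$ for large $n$. $\square$

### 4.3 Classical Sobol' sequences

The basis in Scheme A need not be triangular. For classical direction numbers, we replace the Carlitz polynomial by a choice made with Brun's pure sieve.

**Theorem 3.** *Let $n\to\infty$, $\log n=o(d)$ and $\log n/\log^3d\to\infty$. There are direction numbers for which the first $n$ points of the unscrambled Sobol' sequence satisfy*
$$
G\ge\left(\tfrac13-o(1)\right)\log\frac{\log n}{\log^3d}.
$$

**Proof.** Put $\Lambda=1+\log d$. By (G), $\sum_j1/q_j\le\Lambda$, and $e_j\le2\Lambda$ for large $d$. Let $h$ be the largest integer with $1000\cdot4^h\Lambda^3\le m$, so that $h\to\infty$. Put
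$$
B=h+\lceil\log_2\Lambda\rceil,\qquad e_*=h+B+2,\qquad P=\prod_{j:\,e_j\le e_*}p_j .
$$
Irreducible polynomials of degree $e$ have total degree at most $2^e$. Hence $\deg P\le2^{e_*+1}\le16\cdot4^h\Lambda$. For any $w\in\mathcal P_{\lfloor m/2\rfloor}$, the indices
$$
A_g=1+Pw\,(x^h+g),\qquad g\in\mathcal P_h,
$$
therefore lie in $\mathcal P_m$.

*Choice of $w$.* Take $w$ uniformly at random, and consider only those $j$ with $e_j>e_*$. The residue $u_j=Pw\bmod p_j$ is uniform. Let $c_j$ be the largest $c\ge0$ such that $(u_jg\bmod p_j)\notin\mathcal P_c$ for every nonzero $g\in\mathcal P_{h+1}$, with $c_j=-1$ if $u_j=0$. Each such $g$ is invertible modulo $p_j$, so
$$
\mathbb P\{c_j<c\}\le2^{h+1+c}/q_j\qquad(c\ge0).
$$
Call $j$ *bad* if $c_j<B$. Each $j$ is bad with probability at most $1/4$, and these probabilities sum to at most $\mu=4^{h+1}\Lambda^2$. Moreover,
$$
\sum_j\mathbb E\bigl[4^{-c_j};\,c_j\ge B\bigr]\le\sum_j\sum_{c\ge B}\frac{2^{h+2-c}}{q_j}\le2^{h+3-B}\Lambda\le8 .
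$$

Let $R=\lceil8\mu\rceil$. Since $2\Lambda(R+1)\le\lfloor m/2\rfloor$, any $R+1$ of the $u_j$ are independent by the Chinese remainder theorem. Put $\Pi=\prod_j\mathbb P\{j\text{ is not bad}\}\ge e^{-2\mu}$.

Truncate inclusion–exclusion after order $R-1$, both for the bad events and for fully independent events with the same probabilities. The truncated sums coincide, and by the Bonferroni inequalities each has error at most $\mu^R/R!$. Thus
$$
\bigl|\mathbb P\{\text{no index is bad}\}-\Pi\bigr|\le2\mu^R/R!\le2e^{-8\mu}\le\Pi/2 .
$$
Conditionally on any one $u_j$, the same argument shows that no other index is bad with probability at most $\frac43\Pi+\frac12\Pi\le2\Pi$. Consequently,
$$
\mathbb E\Bigl[\sum_j4^{-c_j}\Bigm|\text{no index is bad}\Bigr]\le32 .
$$
Fix $w$ with no bad index and $\sum_j4^{-c_j}\le32$.

*Choice of direction numbers.* Take $\sigma_j$ and $Y_g$ from Lemma 3, with $V=\mathcal P_h$ and all $\pi_j$ the identity.

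Let $e_j>e_*$. Multiplication by $u_j$ maps $\mathcal P_{h+1}$ injectively onto a subspace of residues meeting $\mathcal P_{c_j}$ only in $0$. Triangularity prescribes $\psi_{j,l}$ only on $\mathcal P_l$. For $l\le c_j$ we may therefore also require
$$
\psi_{j,l}(u_jg)=\sigma_j(g)\quad(g\in\mathcal P_h),\qquad \psi_{j,l}(u_jx^h)=\beta_l+\psi_{j,l}(1).
$$
By (D), the $j$th coordinate of $Z_{A_g}$ is then within $2^{1-c_j}$ of that of $\delta Y_g$.

If $e_j\le e_*$, then $A_g\equiv1\pmod{p_j}$. The first $e_j$ digits are $1,0,\ldots,0$, so the coordinate lies in $[0,2/q_j]$. There are at most $m$ such $j$. Altogether,
$$
\|Z_{A_g}-\delta Y_g\|^2\le128+8\sum_jq_j^{-2}+2m\delta^2=o(h).
$$
Lemma 2 gives $G\ge(\frac23-o(1))h\log2$. Finally, $h\log2=\frac12\log(m/\Lambda^3)+O(1)$. $\square$

### 4.4 Comparison of the bounds

Theorems 1–3 lead to the following conclusions.

- Under (2), the largest gain of a standard sequence is $(\frac23+o(1))\log\log n$.
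- The exponent $1/3$ in (2) cannot be replaced by any number greater than $1/2$. We do not know the exact threshold.
- Under (2), if $\log\log n/\log\log d\to\infty$, the best classical Sobol' sequence also has gain of order $\log\log n$. The leading constant lies between $1/3$ and $2/3$, and we have not determined it.

## 5 The $\delta$-effect and the role of discrepancy

### 5.1 Shrinking the sequence

The points counted out in Section 3 are too far from the centre, but many of them have useful directions. The next result is a counterpart, for the solid cube, of Bazzi's theorem [2] that limited independence forces good almost-covering of the Hamming cube.

**Proposition 2.** *Consider a standard sequence whose $q_j$ are powers of $2$. Let $q=\max_jq_j$, $d\to\infty$, $\log n=o(d)$, and suppose that $s=\lfloor\log n/(2\log q)\rfloor\ge1$. Then, for some $\delta\in(0,1)$,*
$$
G(\delta\mathbb Z_n)\ge\left(\tfrac23-o(1)\right)s\log(d/s).
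$$

**Proof.** Choose one of the first $2^{\lfloor\log_2n\rfloor}$ points at random, and let $Y$ be the vector of the midpoints of its cells. By (E), the coordinates of $Y$ are symmetric and $2s$-wise independent. Hence $\mathbb E\|Y\|^2=d/3+O(1)$ and $\operatorname{var}\|Y\|^2\le d$. At least half of the points therefore have $\|Y\|^2=d/3+O(\sqrt d)$.

For any $y\in\mathcal C_d$, Khintchine's inequality gives $\mathbb E\langle y,Y\rangle^{2s}\le(2sd)^s$. With $\eta=1/\log(d/s)$, it follows that
$$
\mathbb P\{\langle y,Y\rangle>\eta d\}\le\bigl(2s/(\eta^2d)\bigr)^s.
$$
Greedy selection from the above half yields at least $\frac12(\eta^2d/(2s))^s$ vectors with pairwise inner products at most $\eta d$. The logarithm of this number is $(1-o(1))s\log(d/s)$. Each vector is within squared distance $\sum_jq_j^{-2}\le2$ of its design point. Apply Lemma 2 with $\nu=1/3$. $\square$

Under (2), if $\log n/\log d\to\infty$, this gain is at least $(\frac29-o(1))\log n$. Together with Theorem 1, this proves the $\delta$-effect of [16] in that range for every choice of direction numbers.

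### 5.2 General designs of small discrepancy

Let $D^*(\mathbb Z_n)$ be the star discrepancy: the supremum, over boxes $\prod_j[-1,t_j]\subset\mathcal C_d$, of the absolute difference between the proportion of design points in the box and its relative volume.

**Theorem 4.** *Let $0<\varepsilon\le1$, $\varepsilon n\to\infty$ and $\log n=o(d)$. Suppose that some $n$-point design has star discrepancy at most $\varepsilon/2$. Then*
$$
\sup\{G(\mathbb Z_n):D^*(\mathbb Z_n)\le\varepsilon\}=\left(\tfrac23+o(1)\right)\log(\varepsilon n).
$$

Aistleitner [1] proved that for all $n$ and $d$ there is a design with $D^*\le10\sqrt{d/n}$. So the supposition holds whenever $\varepsilon\ge20\sqrt{d/n}$.

**Proof.** Put $\tau=7\log n/d=o(1)$ and $f(z)=\exp(-\tau\max\{z,0\}^2)$. On $[-1,1]$ we can write $f(z)=\mathbb P\{T\ge z\}$ for a random variable $T\in[0,1]$. Thus $\prod_jf(z_j)$ is an average of indicators of the boxes above. Also,
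$$
\frac12\int_{-1}^1f(z)\,dz\le1-\frac\tau6+\frac{\tau^2}{20}\le1-\frac\tau7
$$
for $\tau\le3/8$. If $D^*(\mathbb Z_n)\le\varepsilon$, then
$$
\Theta(\tau)\le\sum_{Z\in\mathbb Z_n}\prod_jf(z_j)\le n\bigl(e^{-\tau d/7}+\varepsilon\bigr)=1+\varepsilon n .
$$
Lemma 1 gives the upper bound.

For the lower bound, take a design of discrepancy at most $\varepsilon/2$ and choose $h$ with $\varepsilon n/4<2^h\le\varepsilon n/2$. Replace $2^h$ of its points by the two-level design of Section 2.3. The discrepancy increases by at most $\varepsilon/2$, and Lemma 2 applies. $\square$

In particular, for $n\ge400d$ and $\log n=o(d)$, discrepancy $20\sqrt{d/n}$ is compatible with the gain $(\frac13+o(1))\log(nd)$. This is at least half of the unrestricted optimum (1), to leading order. The much greater loss in Theorem 1 comes from the way the classical sequences are constructed.

## 6 Appendix A: Several facts about the classical sequences

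We map $[0,1]$ to $[-1,1]$ by $t\mapsto2t-1$. Background on the constructions can be found in [6, Ch. 8] and [7].

### 6.1 Sobol' sequences

Let $p_1=x$, and let $p_2,p_3,\ldots$ list the primitive polynomials over $\mathbb F_2$ in order of degree. Consider a coordinate with polynomial $p=x^e+a_{e-1}x^{e-1}+\cdots+a_0$. The index $A=\sum_r\alpha_rx^r$ is sent to the digit string $\sum_r\alpha_rW_{r+1}$. For $p=x$, the string $W_r$ has a single $1$, in position $r$. Otherwise
$$
W_{r+e}=a_{e-1}W_{r+e-1}+\cdots+a_0W_r+W_r/2^e,
$$
where the last term is $W_r$ shifted by $e$ places. That term does not affect the first $e$ digits, so these digits are linear functionals $\psi_1,\ldots,\psi_e$ of $A\bmod p$.

The direction numbers $W_1,\ldots,W_e$ are arbitrary, except that $W_r$ has digit $1$ in position $r$ and zeros after it. Equivalently, $\psi_l$ vanishes on $\mathcal P_{l-1}$ and $\psi_l(x^{l-1})=1$. This is the triangularity used in Section 4.3. It implies that the $\psi_l$ form a basis.

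### 6.2 Generalized Sobol' and Niederreiter sequences

In Tezuka's construction [13], digit number $te+l$, for $t\ge0$ and $1\le l\le e$, is the coefficient of $x^{-1}$ in the Laurent expansion of $Ay_{t,l}/p^{t+1}$ in powers of $1/x$. For each $t$, the polynomials $y_{t,1},\ldots,y_{t,e}$ are arbitrary subject to being linearly independent modulo $p$.

The coefficient of $x^{-1}$ in $Ay/p$ is a nondegenerate bilinear form on $\mathbb F_2[x]/(p)$. So every basis $\psi_1,\ldots,\psi_e$ occurs. When the Sobol' polynomials are used, we call the result a *generalized Sobol' sequence*. Binary Niederreiter sequences are of the same form, with all irreducible polynomials listed in order of degree.

### 6.3 Conditions (E) and (G)

A block in (E) corresponds to a coset of $\mathcal P_E$, where $E=\sum_{j\in J}e_j$. This coset is a complete residue system modulo $\prod_{j\in J}p_j$, so (E) follows from the Chinese remainder theorem.

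At most $2^e$ irreducible polynomials have degree at most $e$, whence $q_j\ge j$. The number of primitive polynomials of degree $e$ is $\varphi(2^e-1)/e\ge c\,2^e/e^2$, where $\varphi$ is Euler's function. All those of degree $e_j-1$ precede $p_j$, so $2^{e_j}\le Cje_j^2$. This gives $e_j=O(\log(2j))$ and then (G).

For the Halton sequence, $q_j$ is the $j$th prime and the cell of $Z_i$ is $i\bmod q_j$. Conditions (E) and (G) follow from the Chinese remainder theorem and Chebyshev's bounds.

Digit permutations, digital shifts, linear scrambling and Owen's nested scrambling all permute the cells of each coordinate. Gray-code ordering of a binary sequence maps the blocks in (E) to blocks. None of these operations affects (E) or (G).

## 7 Appendix B: Proofs of the auxiliary lemmas

Put $u=r_\gamma^2(\{0\})$ and
$$
M=\max_{Z\in\mathbb Z_n}\bigl(2\langle X,Z\rangle-\|Z\|^2\bigr).
$$
Then $\varrho^2(X)=\|X\|^2-M$ and $G_Q=\mathbb EM$.

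We use the Berry–Esseen theorem in the following form. For a sum of $d$ independent variables in $[0,1]$ whose variances are bounded away from zero, the distribution function differs by $O(d^{-1/2})$ from the normal one with the same mean and variance. It has two consequences.

- **(B1)** Suppose the coordinates of $X$ are independent, with densities on $[-1,1]$ proportional to $e^{b_jx}$, where $|b_j|\le3$. Then $\|X\|^2$ falls in any given unit interval with probability at most $C/\sqrt d$.
- **(B2)** For uniform $X$ there are $c,t_0>0$, depending only on $\gamma$, such that for large $d$ and all $t\ge t_0$, the variable $\|X\|^2$ falls in each of $(u-t,u]$ and $(u,u+t]$ with probability at least $c\min\{t/\sqrt d,1\}$.

For (B2), note that $u=d/3+O(\sqrt d)$. When $t\le\sqrt d$, the normal probability of either interval is thus at least $c't/\sqrt d$. This exceeds twice the approximation error once $t\ge t_0$. Larger $t$ follow by monotonicity.

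**Proof of Lemma 1.** Choose $\lambda\in[3/4,3/2]$ with $\lambda-2\lambda^2/3=\tau$. Then $1/\lambda=2/3+\tau/\lambda^2\le2/3+2\tau$. Since $\sinh t/t\le e^{t^2/6}$,
$$
\mathbb E\exp\bigl\{\lambda(2\langle X,Z\rangle-\|Z\|^2)\bigr\}\le e^{-\tau\|Z\|^2}. \tag{8}
$$
Summing over the design and applying Jensen's inequality gives $G_Q\le\lambda^{-1}\log\Theta(\tau)$.

For covering we may assume $d$ large, since $G_C\le d$. The law of $X$ tilted by $e^{2\lambda\langle X,Z\rangle}$ satisfies the assumption of (B1). Hence (8) gives, for any unit interval $I$ and any real $g$,
$$
\mathbb P\{\|X\|^2\in I,\ M\ge g\}\le Ce^{-\lambda g}\Theta(\tau)/\sqrt d .
$$
Split the range $\|X\|^2>u-t_0$ into unit intervals and use (B2):
$$
\mathbb P\{\varrho^2(X)\le u-t_0-g\}\le1-\gamma-\frac{ct_0}{\sqrt d}+\frac{C\Theta(\tau)}{\sqrt d}\sum_{i\ge0}e^{-\lambda(g+i)} .
$$
For $g=\lambda^{-1}\log\max\{1,\Theta(\tau)\}+C'_\gamma$ with $C'_\gamma$ large enough, the right-hand side is less than $1-\gamma$. Therefore $G_C\le t_0+g$. $\square$

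**Proof of Lemma 2.** Write $X=(\epsilon_ja_j)_{j\le d}$, with independent random signs $\epsilon_j$ and independent uniform $a_j\in[0,1]$. Write $Y_i=(y_{ij})_{j\le d}$ and put $\xi=(L/d)^{1/4}$. Call $a=(a_j)$ *good* if
$$
\sum_ja_j^2(y_{ij}-y_{lj})^2\ge\tfrac13\|Y_i-Y_l\|^2-\xi d\qquad\text{for all }i\ne l .
$$
By Hoeffding's inequality, $a$ fails to be good with probability at most $\exp(2L-\sqrt{Ld}/8)$, which is eventually below $d^{-2}$.

*The maximum for fixed $a$.* Fix a good $a$ and let $T=\max_i\sum_j\epsilon_ja_jy_{ij}$. Let $T'$ be the same maximum with standard normal variables in place of the signs. The differences of the Gaussian variables in $T'$ have variances at least $(2\nu/3-o(1))d$.

By the Sudakov–Fernique inequality [15, Ch. 7], increasing the variances of all differences in a centred Gaussian vector cannot decrease its expected maximum. Comparison with $N$ independent normal variables gives
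$$
\mathbb E(T'\mid a)\ge(1-o(1))\sqrt{2\nu dL/3}.
$$

We pass from $T'$ to $T$ by Lindeberg's replacement method, as in [5]. The function
$$
F(t)=\alpha^{-1}\log\sum_i\exp\Bigl(\alpha\sum_jt_ja_jy_{ij}\Bigr)
$$
differs from the corresponding maximum by at most $L/\alpha$. Its third derivative in $t_j$ is $\alpha^2$ times the third central moment of a variable in $[-1,1]$, so it is at most $8\alpha^2$ in absolute value.

Signs and standard normal variables have the same first two moments. Replacing them one at a time and using Taylor's formula changes $\mathbb EF$ by $O(\alpha^2d)$. With $\alpha=(L/d)^{1/3}$, the total error is $O(d^{1/3}L^{2/3})=o(\sqrt{dL})$. Thus
$$
\mathbb E(2\delta T\mid a)\ge\left(\tfrac43-o(1)\right)L .
$$

Changing one sign changes $T$ by at most $2$. The Efron–Stein inequality therefore gives $\operatorname{var}(2\delta T\mid a)\le4\delta^2d=O(L)$. Next let $H=\max_i|\langle X,Z_i-\delta Y_i\rangle|$. Hoeffding's inequality and a union bound give $\mathbb E(H^2\mid a)=o(L^2)$. Since $\|Z_i\|^2=(\frac23+o(1))L$, we have
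$$
M\ge2\delta T-2H-\left(\tfrac23+o(1)\right)L .
$$
Consequently $\Delta=\max\{\frac23L-M,0\}$ satisfies
$$
\mathbb E(\Delta^2\mid a)\le\kappa^2L^2\qquad\text{for all good }a, \tag{9}
$$
where $\kappa\to0$ does not depend on $a$. We may assume $\kappa\ge1/L$.

*Quantization.* Always $M\ge-3d$, so $\Delta\le4d$ for large $d$. By (9), $\mathbb E\Delta\le\kappa L+4/d$. Hence $G_Q\ge\frac23L-\mathbb E\Delta=(\frac23-o(1))L$.

*Covering.* Put $t=\sqrt\kappa\,L$, so that $t\to\infty$ and $t=o(L)$. The norm $\|X\|$ depends only on $a$. By (9) and Chebyshev's inequality, the event
$$
\{a\text{ is good},\ \|X\|^2\le u+t,\ \|X\|^2+\Delta>u+2t\}
$$
has probability at most
$$
\sum_{i\ge0}\mathbb P\{u+t-i-1<\|X\|^2\le u+t-i\}\,\frac{\kappa t^2}{(t+i)^2}\le\kappa\min\Bigl\{\frac{2Ct}{\sqrt d},1\Bigr\},
$$
where we used (B1). By (B2), $\mathbb P\{\|X\|^2>u+t\}\le\gamma-c\min\{t/\sqrt d,1\}$. Adding these two bounds and the probability that $a$ is not good, we obtain eventually
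$$
\mathbb P\{\|X\|^2+\Delta>u+2t\}\le\gamma .
$$
Since $\varrho^2(X)\le\|X\|^2+\Delta-\frac23L$, it follows that $G_C\ge\frac23L-2t=(\frac23-o(1))L$. $\square$

**Proof of Lemma 3.** Choose the $\sigma_j$ independently and uniformly. Then $\langle Y_A,Y_B\rangle=\sum_j(-1)^{\sigma_j(\pi_j(A+B))}$. If $A+B\ne0$, all but at most $m$ of the terms are independent random signs. By Hoeffding's inequality, the sum exceeds $m+\sqrt{2dh}$ with probability at most $e^{-h}$. There are fewer than $2^h$ nonzero values of $A+B$, so some choice works for all of them. $\square$
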